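# THE SIZE OF THE PENALTY PARAMETER FOR NONLINEAR PROGRAMS WITH UNBOUNDED LAGRANGE MULTIPLIER SETS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Anitescu showed that a nonlinear program with quadratic growth and a nonempty, possibly unbounded, Lagrange multiplier set can be replaced locally by a penalized program with bounded multipliers, once the penalty parameter exceeds a threshold. We determine how large this threshold can be for programs with $n$ variables and $m$ constraints whose first and second derivatives at the solution are integers of absolute value at most $H$. For fixed $m$, large $n$, and $H\ge n$, the worst-case threshold has $\Theta(n^m\log H)$ digits. With bounded multipliers it has $O(m\log(2mH))$ digits, whatever the dimension. The lower bound is attained by explicit programs with quadratic data for which zero is a multiplier. For fixed $m\ge 8$, a single complementarity condition, in an otherwise regular program, can force $\Omega(n^{m-6}\log H)$ digits.

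## 1. Introduction.

Nonlinear programs whose multiplier sets are unbounded, such as those with equilibrium constraints, are often solved in elastic form. The program

$$\min_x f(x)\quad\text{subject to}\quad g_i(x)\le 0,\quad i=1,\dots,m, \tag{1.1}$$

with $x\in\mathbb R^n$, is replaced by

$$\min_{x,\zeta} f(x)+c\zeta\quad\text{subject to}\quad g_i(x)\le\zeta,\quad i=1,\dots,m,\quad \zeta\ge0. \tag{1.2}$$

Suppose that the data are twice continuously differentiable, that a local solution $x^*$ has a Lagrange multiplier, and that the quadratic growth condition

$$\max\{f(x)-f(x^*),g_1(x),\dots,g_m(x)\}\ge\sigma\|x-x^*\|^2 \tag{1.3}$$

holds near $x^*$ for some $\sigma>0$. Anitescu [2, Theorem 3.4] proved that, for all $c$ above some value $c_\zeta$, the program (1.2) satisfies the Mangasarian-Fromovitz constraint qualification (MFCQ) and the quadratic growth condition at $(x^*,0)$. Linearly and superlinearly convergent algorithms follow. They take a valid $c$ as given, and its estimation is left open in [2].

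We ask how far the value $c_\zeta$ can be lowered. Let $c^*$ be its best possible value for a given program. We say that (1.1) has *height at most $H$* if the gradients and Hessians of $f,g_1,\dots,g_m$ at $x^*$ have integer entries in $[-H,H]$. Let $\mathcal E(n,m,H)$ be the supremum of $\log c^*$ over all programs of height at most $H$ that satisfy the assumptions above. We prove that, for $n\ge m2^{m+4}$ and $H\ge(8m)^8$,

$$\frac1{12}\Big(\frac{n}{5m}\Big)^m\log H\ \le\ \mathcal E(n,m,H)\ \le\ 14m^2\Big(\frac{2en}{m}\Big)^m\log(nH). \tag{1.4}$$

A lower bound with the same power of $n$ holds as soon as $n\ge18m^2$.

In contrast, a program with bounded multipliers has $\log c^*\le(m+2)\log((m+1)H)$. Unboundedness therefore changes the size of the required parameter drastically: each additional constraint can multiply its number of digits by a factor of order $n$.

### 1.1. Previous Work and Framework.

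Classical exact penalty theory bounds the threshold by the norm of a multiplier that satisfies a second-order sufficient condition [10]. Under (1.3) different directions may need different multipliers, and the bound in [2] grows like $1/\sigma$. For linearly constrained mixed integer convex quadratic programs, Gu, Ahmed, and Dey [9] showed that a penalty parameter of polynomial encoding length suffices.

Our question is related to separation bounds for polynomial systems. Systems with a fixed number of quadratic constraints admit polynomial-time algorithms, with exponents that grow with that number [3, 4, 8]. A generic quadratic program with $m$ active quadratic constraints has algebraic degree $2^m\binom nm$ [13]. The estimates of Jeronimo, Perrucci, and Tsigaridas [12] bound the number of leading zeros of a nonzero minimum of such a program, over a compact set, by $n^{O(m)}\log(nH)$. Our upper bound follows their method of deformation and resultants. The additional work is to handle an arbitrary multiplier set and critical cone while keeping the exponent equal to $m$.

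The main contribution is the lower bound. A large algebraic degree does not by itself produce large numbers. The usual way to produce them is a chain $y_{j+1}=y_j^d$ [12, Example 13]. With quadratic data, the standard chain spends one constraint on each squaring and yields about $2^m$ digits [5, Section 6]. Abrams et al. [1] obtained about $n^2$ digits for a related quantity, the eigenvalue gap of a nonsymmetric integer matrix. We also use a chain, but each link has degree proportional to $n$ and costs only one quadratic constraint. We know of no earlier example that attains the exponent $m$ for the penalty threshold.

We use the following form of the second-order conditions [11, 6]; see also [2, Section 1.2].

**(SO)** Let $F_0,\dots,F_m$ be $C^2$ functions that vanish at $x^*$, and suppose that the cone $\Lambda_F=\{\lambda\ge0\mid\sum_i\lambda_i\nabla F_i(x^*)=0\}$ is not $\{0\}$. Then $\max_iF_i(x)\ge\sigma\|x-x^*\|^2$ near $x^*$, for some $\sigma>0$, if and only if the following holds. For every $u\ne0$ with $\nabla F_i(x^*)^Tu\le0$ for all $i$, some $\lambda\in\Lambda_F$ satisfies $\sum_i\lambda_iu^T\nabla^2F_i(x^*)u>0$.

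### 1.2. Assumptions.

The point $x^*$ is feasible for (1.1), and we make the three assumptions of [2].

1. The Lagrange multiplier set $\mathcal M$ at $x^*$ is nonempty.
2. Condition (1.3) holds near $x^*$.
3. The functions $f,g_1,\dots,g_m$ are of class $C^2$.

Inactive constraints play no role near $x^*$, and our upper bounds increase with $m$. We therefore assume that all constraints are active.

### 1.3. Notation.

- $g_0=f-f(x^*)$ and $P=\max\{0,g_1,\dots,g_m\}$.
- The threshold is $c^*=\inf\{c>0\mid x^*\text{ is a local minimum of }f+cP\}$.
- The cone of generalized multipliers is $\Lambda=\{\lambda\in\mathbb R^{m+1}_+\mid\sum_{i=0}^m\lambda_i\nabla g_i(x^*)=0\}$. Thus $\mathcal M=\{\mu\mid(1,\mu)\in\Lambda\}$.
- The critical cone is $\mathcal C=\{u\mid\nabla g_i(x^*)^Tu\le0,\ i=0,\dots,m\}$.
- For a tuple $X=(X_0,\dots,X_m)$ of symmetric matrices, $X(\lambda)=\sum_i\lambda_iX_i$. The tuple of Hessians $\nabla^2g_i(x^*)$ is denoted by $Q$.
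- $W=((m+1)H)^{m+1}$.

## 2. The Threshold of the Penalized Problem.

We first check that $c^*$ is the best possible value of $c_\zeta$.

**Lemma 2.1.** *If $0<c<c^*$, then $(x^*,0)$ is not a local minimum of (1.2). If $c>c^*$, then (1.2) satisfies MFCQ and the quadratic growth condition at $(x^*,0)$.*

**Proof.** The first claim holds because $(x,P(x))$ is feasible for (1.2). MFCQ holds with the direction $(0,1)$.

Let $c>c^*$, and choose $c'\in(0,c)$ such that $x^*$ is a local minimum of $f+c'P$. Put

$$\rho=\max\{g_0+c\zeta,\ g_1-\zeta,\dots,g_m-\zeta,\ -\zeta\}.$$

Then $g_0\le\rho-c\zeta$ and $P\le\rho+\zeta$. Hence, near $x^*$,

$$0\le g_0+c'P\le(1+c')\rho-(c-c')\zeta .$$

Together with $-\zeta\le\rho$, this gives $\rho\ge0$ and $|\zeta|=O(\rho)$. By (1.3), $\sigma\|x-x^*\|^2\le\max\{g_0,P\}=O(\rho)$. Thus $\|x-x^*\|^2+\zeta^2=O(\rho)$ near $(x^*,0)$. ⋄

The next lemma is a form of the multiplier filtering described in [2, Section 2].

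**Lemma 2.2.** *Let $\mathcal N\subset\mathcal M$ be finite and nonempty. Suppose that for every nonzero $u\in\mathcal C$, some $\mu\in\mathcal N$ satisfies $u^TQ(1,\mu)u>0$. Then $c^*\le\max_{\mu\in\mathcal N}\|\mu\|_1$.*

**Proof.** Let $c$ exceed this maximum. Put $F_0=g_0$ and $F_i=g_0+cg_i$, so that $\max_iF_i=g_0+cP$. For $\mu\in\mathcal N$, the weights $(1-\|\mu\|_1/c,\ \mu/c)$ lie in $\Lambda_F$ and give the Hessian $Q(1,\mu)$.

The weight of $F_0$ is positive. Hence any $u$ with $\nabla F_i(x^*)^Tu\le0$ for all $i$ has $\nabla g_0(x^*)^Tu=0$, and so lies in $\mathcal C$. Now (SO) shows that $x^*$ is a local minimum of $f+cP$. ⋄

Suppose that the height is at most $H$. By Cramer's rule, $\Lambda$ is generated by finitely many nonzero integer vectors $\lambda^a$ with entries in $[0,W]$.

If $\mathcal M$ is bounded, then every generator has $\lambda_0^a\ge1$. By (SO), Lemma 2.2 applies to the multipliers obtained by normalizing the generators, and therefore

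$$c^*\le mW\le((m+1)H)^{m+2}. \tag{2.1}$$

This bound depends neither on $n$ nor on $\sigma$.

## 3. A Lower Bound for the Threshold.

We construct $m$ quadratic forms that have no common nonpositive direction but come extremely close to having one. We first build a linear system with $m-1$ parameters that raises each parameter to the power $d$. We then encode that system in $m$ inequalities.

Fix integers $m\ge2$, $d\ge8$, and $h\ge2$, and put

$$r=m-2,\qquad\theta=m+h^2-1 .$$

Let $e_0,\dots,e_d$ be the standard basis of $\mathbb R^{d+1}$. Let $S$ be the shift, with $Se_k=e_{k+1}$ for $k<d$ and $Se_d=0$. For $y=(y_0,\dots,y_r)$ we consider $m$ blocks of equations, each of the form

$$\left(y_0I+\begin{bmatrix}T&-M^T\\ M&0\end{bmatrix}\right)\begin{pmatrix}p\\ q\end{pmatrix}=\begin{pmatrix}0\\ \gamma e_0\end{pmatrix},\qquad p,q\in\mathbb R^{d+1}. \tag{3.1}$$

Each block has its own unknowns, and the data are as follows.

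| Block | $T$ | $M$ | $\gamma$ |
|---|---|---|---|
| $*$ | $0$ | $\operatorname{diag}(h,\dots,h,1)-S$ | $h^2-1$ |
| $0$ | $S^T-S$ | $I$ | $1$ |
| $j=1,\dots,r$ | $0$ | $I-y_jS$ | $1$ |

Stacking the blocks gives a system

$$\Big(y_0I+K_0+\sum_{j=1}^ry_jK_j\Big)z=b,\qquad z\in\mathbb R^N,\quad N=2m(d+1), \tag{3.2}$$

in which $b$ is an integer vector and all $K_j$ are skew-symmetric integer matrices. For $j\ge1$, the matrix $K_j$ acts within block $j$, and $K_j^TK_j$ is the projection on a set $J_j$ of coordinates of that block.

The system has a unique solution $z(y)$ for every $y$. This follows from skew symmetry when $y_0\neq0$, and from the invertibility of each $M$ when $y_0=0$. For $j=0,\dots,r$, let $\ell_j(z)$ denote the coordinate $p_d$ of block $j$.

**Lemma 3.1.**

*(i) For all $y$ and $j=0,\dots,r$, we have $|\ell_j(z(y))|\le|y_j|^d$, and $\ell_j(z(y))=0$ only if $y_j=0$.*

*(ii) $\|z(0)\|^2>\theta$.*

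*(iii) There is a $\hat y$ such that $\hat z=z(\hat y)$ satisfies*

$$\|\hat z\|^2=\theta,\qquad\hat y_j=\ell_{j-1}(\hat z)\quad(j=1,\dots,r),\qquad\ell_r(\hat z)^2\le h^{-d^m}.$$

**Proof.** In block $j\ge0$ we have $M^Te_0=e_0$. Eliminating $q$ from (3.1) gives

$$Lp=e_0,\qquad L=M^TM+y_0^2I+y_0T .$$

The matrix $L$ is tridiagonal, and all its subdiagonal entries equal $-y_j$. By Cramer's rule, $p_d=y_j^d/\det L$. For $j\ge1$ we have $\det L\ge\det M^TM=1$. For $j=0$, the matrix $L$ is $(1+y_0^2)I$ plus a skew-symmetric matrix, so again $\det L\ge1$. This proves (i).

Next we compute the squared norms of the blocks of $z(y)$ when $y_0=0$.

- In block $0$, $p=e_0$ and $q=-e_1$. The squared norm is $2$.
- In block $j\ge1$, $p_k=y_j^k$ and $q=0$. The squared norm is $1$ if $y_j=0$, and at most $1+2y_j^2$ if $|y_j|\le\frac12$.
- In block $*$, $q=0$, $p_k=\gamma h^{-k-1}$ for $k<d$, and $p_d=\gamma h^{-d}$. The squared norm is $h^2-1+\varepsilon$, where
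$$0<\varepsilon=(h^2-1)(h^2-2)h^{-2d}<h^{4-2d}.$$

Thus $\|z(0)\|^2=\theta+\varepsilon$, which proves (ii).

For an invertible skew-symmetric matrix $K$ and any vector $b'$,

$$\|(y_0I+K)^{-1}b'\|^2=b'^T(y_0^2I+K^TK)^{-1}b'\le\frac{\|K\|^2}{\|K\|^2+y_0^2}\,\|K^{-1}b'\|^2 .$$

Hence every block has its largest norm at $y_0=0$. In block $0$ we have $\|K\|\le3$, so its squared norm is at most $2-y_0^2/5$ for $|y_0|\le1$. Consequently, if all $|y_j|\le\frac12$, then

$$\|z(y)\|^2\le\theta+\varepsilon-\frac{y_0^2}5+2\sum_{j=1}^ry_j^2 . \tag{3.3}$$

For $0\le\eta\le h^{-d/2}$, put $y_0=\eta$ and define $y_j=\ell_{j-1}(z(y))$ successively for $j=1,\dots,r$. This is possible because block $j-1$ depends only on $y_0$ and $y_{j-1}$. We obtain a continuous curve with $|y_j|\le\eta^{d^j}$, and hence

$$2\sum_{j=1}^ry_j^2\le4\eta^{2d}\le\eta^2/16.$$

Along this curve, (3.3) gives $\|z\|^2\le\theta+\varepsilon-\eta^2/8$.

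At $\eta=0$ we have $\|z\|^2>\theta$. At $\eta=h^{-d/2}$ we have $\eta^2\ge16h^{4-2d}>16\varepsilon$, so $\|z\|^2<\theta$. At some intermediate point, $\|z\|^2=\theta$. There, by (i),

$$\ell_r(z)^2\le\eta^{2d^{r+1}}\le h^{-d^m}.$$

This proves (iii). ⋄

We next complete the matrices $K_j$ to a sum-of-squares identity. The second construction below uses the classical Clifford matrices; see [14].

**Lemma 3.2.** *There are integer $N'\times N$ matrices $\Pi_1,\dots,\Pi_r$ such that, for all $y$ and $z$,*

$$\Big\|\sum_{j=1}^ry_jK_jz\Big\|^2+\Big\|\sum_{j=1}^ry_j\Pi_jz\Big\|^2=\Big(\sum_{j=1}^ry_j^2\Big)\|z\|^2, \tag{3.4}$$

*and*

$$1+N+N'\le\min\{2m^2(d+1),\ 4m(d+1)+m2^m\}. \tag{3.5}$$

**Proof.** If $r=0$, take $N'=0$. Otherwise, the first term in (3.4) equals $\sum_jy_j^2\|z_{J_j}\|^2$. We give one construction for each bound in (3.5).

For the first, let $N'=rN$, and let $\Pi_j$ place $(I-K_j^TK_j)z$ in the $j$th of $r$ copies of $\mathbb R^N$. Then (3.4) holds and $1+N+N'\le mN$.

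For the second, consider the matrices

$$U_j=\begin{bmatrix}1&0\\0&-1\end{bmatrix}^{\otimes(j-1)}\otimes\begin{bmatrix}0&1\\1&0\end{bmatrix}\otimes I_2^{\otimes(r-j)},\qquad j=1,\dots,r.$$

They are symmetric and orthogonal, and they anticommute. Thus $(\sum_jy_jU_j)^2=(\sum_jy_j^2)I$.

Divide the coordinates of $z$ into the groups $J_1,\dots,J_r$ and the remainder. Extend each group by zeros to a length divisible by $2^r$, and cut it into pieces of length $2^r$. Let $\Pi_j$ annihilate the pieces of $J_j$ and apply $U_j$ to every other piece. Then (3.4) holds and $N'\le N+(r+1)2^r$. ⋄

The variables of our program are $x=(s,z,w)\in\mathbb R\times\mathbb R^N\times\mathbb R^{N'}$. Define the linear functions

$$a=sb-K_0z,\qquad v_0=b^Tz/\theta,\qquad v_j=\ell_{j-1}(z)\quad(j=1,\dots,r),$$

write $v=(v_0,\dots,v_r)$, and define the $m$ quadratic forms

$$\begin{aligned}A&=\|a\|^2+\|w\|^2-\theta\|v\|^2,\\ B_j&=a^TK_jz+w^T\Pi_jz-\theta sv_j\qquad(j=1,\dots,r),\\ C&=\|z\|^2-\theta s^2 .\end{aligned}$$

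For every $y\in\mathbb R^{r+1}$ they satisfy

$$\begin{aligned}A-2\sum_{j=1}^ry_jB_j+\|y\|^2C={}&\Big\|a-y_0z-\sum_{j=1}^ry_jK_jz\Big\|^2\\&+\Big\|w-\sum_{j=1}^ry_j\Pi_jz\Big\|^2-\theta\|v-sy\|^2 .\end{aligned} \tag{3.6}$$

To verify this, expand the right side and use (3.4) and $z^TK_jz=0$. The term linear in $y_0$ has coefficient

$$-2(a^Tz-\theta sv_0)=2z^TK_0z=0.$$

This cancellation is the reason for making (3.2) skew-symmetric. Without it we would need one more form $B_0$, and the lower bound would lose a factor of $n$.

Finally, put

$$G_0=A-C,\qquad G_j=2B_j\quad(j=1,\dots,r),\qquad G_{r+1}=-\sum_{j=0}^rG_j,$$

and define the constraints by

$$g_i(x)=\theta\,(A+C+2mG_{i-1})+\ell_r(z)^2,\qquad i=1,\dots,m. \tag{3.7}$$

**Lemma 3.3.** *The forms (3.7) have the following properties.*

*(i) $\max_ig_i(x)>0$ for every $x\ne0$.*

*(ii) There is an $\hat x$ with $\hat s=1$ at which all $g_i$ take the same value $\rho$, and $0<\rho\le h^{-d^m}$.*

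*(iii) Their Hessians have integer entries of absolute value at most $50m^4h^6$.*

**Proof.** For $\xi=(\xi_0,\dots,\xi_r)\in[-1,1]^{r+1}$, define weights

$$\omega_m=\frac1m\Big(1-\frac1{2m}\sum_{j=0}^r\xi_j\Big),\qquad\omega_{j+1}=\omega_m+\frac{\xi_j}{2m}\quad(j=0,\dots,r).$$

They sum to one. They are strictly positive because $\omega_m>1/(2m)$. Moreover,

$$\sum_{i=1}^m\omega_ig_i=\theta\Big(A+C+\sum_{j=0}^r\xi_jG_j\Big)+\ell_r(z)^2 .$$

The choice $\xi=(-1,0,\dots,0)$ gives

$$2\theta C+\ell_r(z)^2. \tag{3.8}$$

For any $y$, the choice $\xi_0=(1-\|y\|^2)/(1+\|y\|^2)$ and $\xi_j=-2y_j/(1+\|y\|^2)$, $j\ge1$, gives

$$\frac{2\theta}{1+\|y\|^2}\Big(A-2\sum_{j=1}^ry_jB_j+\|y\|^2C\Big)+\ell_r(z)^2. \tag{3.9}$$

To prove (i), suppose that $g_i(x)\le0$ for all $i$. Then (3.8) and (3.9) are nonpositive. If $s=0$, then (3.8) forces $z=0$. It follows that $A=\|w\|^2$, and (3.9) with $y=0$ forces $w=0$. Thus $x=0$.

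If $s\ne0$, scale $x$ so that $s=1$, and take $y=v$. By (3.6), the expression (3.9) is then a positive combination of squares, so all these squares vanish. In particular,

$$z=z(y),\qquad\ell_r(z)=0.$$

Since (3.9) is zero and its weights are strictly positive, every $g_i(x)$ is zero. Then (3.8) gives $C=0$, that is, $\|z\|^2=\theta$.

By Lemma 3.1(i), $\ell_r(z)=0$ implies $y_r=0$. For $j\ge1$ we have $y_j=v_j=\ell_{j-1}(z)$, so $y_j=0$ implies $y_{j-1}=0$ in the same way. Hence $y=0$, which contradicts Lemma 3.1(ii). This proves (i).

For (ii), take $\hat y$ and $\hat z$ from Lemma 3.1(iii), and let

$$\hat x=\Big(1,\ \hat z,\ \sum_{j=1}^r\hat y_j\Pi_j\hat z\Big).$$

Multiplying (3.2) by $\hat z^T$ gives $b^T\hat z=\theta\hat y_0$. Thus $v=\hat y$ at $\hat x$. By (3.2) and (3.4), the right side of (3.6) at $\hat x$ equals

$$\|\hat y-y\|^2(\|\hat z\|^2-\theta)=0\qquad\text{for every }y.$$

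Therefore $A$, $C$, and all $B_j$ vanish at $\hat x$, and $g_i(\hat x)=\ell_r(\hat z)^2\le h^{-d^m}$. This value is positive by (i).

For (iii), the coefficients are integers because the factor $\theta$ in (3.7) clears the denominator in $\theta v_0^2$. We have $\|b\|\le\theta$ and $\|K_0\|\le\theta$. By (3.4), $\|K_j\|\le1$ and $\|\Pi_j\|\le1$ for $j\ge1$. For $\|x\|=1$ it follows that $\|a\|^2\le2\theta^2$ and $\|v\|^2\le2$, and hence

$$|A|\le3\theta^2,\qquad|B_j|\le3\theta,\qquad|C|\le\theta,\qquad|G_j|\le9\theta^2 .$$

Thus $|g_i(x)|\le25m\theta^3$ on the unit sphere. Each Hessian entry is at most twice this number in absolute value, and $\theta\le mh^2$. ⋄

**Theorem 3.4.** *Let $m\ge1$ and $H\ge(8m)^8$. Then*

$$\mathcal E(n,m,H)\ge\frac1{12}\Big(\frac n{3m^2}\Big)^m\log H\qquad\text{if }n\ge18m^2,$$

$$\mathcal E(n,m,H)\ge\frac1{12}\Big(\frac n{5m}\Big)^m\log H\qquad\text{if }n\ge m2^{m+4}.$$

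*These bounds are achieved by programs whose data are quadratic forms, which satisfy (1.3) on all of $\mathbb R^n$, and which have $x^*=0$ and $\mathcal M=\mathbb R^m_+$.*

**Proof.** Let $h=\lceil H^{1/12}\rceil$. Then $h\ge2$ and $50m^4h^6\le3200m^4H^{1/2}\le H$.

Suppose that $m\ge2$. In the two cases take, respectively,

$$d=\Big\lfloor\frac n{2m^2}\Big\rfloor-1\ge\frac n{3m^2},\qquad d=\Big\lfloor\frac{n-m2^m}{4m}\Big\rfloor-1\ge\frac n{5m}.$$

In both cases $d\ge8$, and by (3.5) the forms (3.7) use at most $n$ variables. Add the squares of any unused variables to every $g_i$, and let $f(x)=-s^2$.

All gradients vanish at $0$, so $\mathcal M=\mathbb R^m_+$. Lemma 3.3(i) and homogeneity give (1.3) everywhere. By Lemma 3.3(ii),

$$f(\tau\hat x)+cP(\tau\hat x)=\tau^2(c\rho-1).$$

Hence $c^*\ge1/\rho\ge h^{d^m}$, and $\log c^*\ge\frac1{12}d^m\log H$.

For $m=1$, take $f=-x_1^2$ and $g_1=x_n^2+\sum_{k<n}(hx_{k+1}-x_k)^2$. The form $g_1$ is positive definite, and the point $x_k=h^{1-k}$ gives $c^*\ge h^{2(n-1)}\ge h^n$. ⋄

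## 4. An Upper Bound for the Threshold.

We call a tuple $R=(R_1,\dots,R_k)$ of symmetric $\nu\times\nu$ matrices *singular* if there are $u\ne0$ and $\omega\ne0$ such that

$$u^TR_iu=0\quad(i=1,\dots,k),\qquad\sum_{i=1}^k\omega_iR_iu=0. \tag{4.1}$$

We will show that a large threshold produces a singular tuple of at most $m$ matrices. Throughout this section $n\ge2m$ and

$$D=m2^m\binom nm .$$

We use standard facts about the resultant of $l+1$ multihomogeneous polynomials on a product of projective spaces of total dimension $l$; see [7] and [12, Section 2.3]. Let $D_i$ be the Bézout number of the system with the $i$th polynomial removed, and suppose that all $D_i$ are positive. The resultant is an integer polynomial of degree $D_i$ in the coefficients of the $i$th polynomial. It vanishes exactly when the system has a complex zero. Sombra [15, Lemma 1.3] proved that

$$|\operatorname{Res}(F_0,\dots,F_l)|\le\prod_{i=0}^l\|F_i\|_1^{D_i} \tag{4.2}$$

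for complex coefficients, where $\|F\|_1$ is the sum of their moduli.

**Lemma 4.1.** *For $1\le k\le m$ and $1\le\nu\le n$, there is a nonzero integer polynomial $\Delta$ in the entries of $R$ that vanishes on all singular tuples. If the entries of $R$ are complex numbers of modulus at most $E$, where $E\ge1$, then $|\Delta(R)|\le(n^2E)^D$.*

**Proof.** If $k\ge\nu$, take the resultant of the first $\nu$ quadratic forms (the single coefficient if $\nu=1$). It is nonzero and has degree $\nu2^{\nu-1}\le D$.

If $k<\nu$, take the resultant on $\mathbb P^{\nu-1}\times\mathbb P^{k-1}$ of the $k$ quadratic equations and the first $\nu-1$ bilinear equations in (4.1). Its total degree is

$$k\,2^{k-1}\binom{\nu-1}{k-1}+(\nu-1)\,2^k\binom{\nu-2}{k-1}\le k2^k\binom\nu k\le D .$$

To see that it is nonzero, let $R_i=\operatorname{diag}(1^{i-1},2^{i-1},\dots,\nu^{i-1})$. Any $k$ columns of this Vandermonde system are independent. A nonzero solution $u$ of the quadratic equations therefore has at least $k+1$ nonzero coordinates, and at least $k$ of them are among the first $\nu-1$. The corresponding bilinear equations force $\omega=0$.

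In both cases each polynomial in the system has $\|F\|_1\le n^2E$, so the estimate follows from (4.2). ⋄

**Theorem 4.2.** *Let $n\ge2m$ and $H\ge1$. Every program of height at most $H$ that satisfies the assumptions of Section 1.2 has*

$$\log c^*\le14m^22^m\binom nm\log(nH).$$

*Consequently, (1.4) holds for $n\ge m2^{m+4}$ and $H\ge(8m)^8$. For fixed $m$, large $n$, and $H\ge n$, we have $\mathcal E(n,m,H)=\Theta(n^m\log H)$.*

**Proof.** Let $\lambda^a$ be the integer generators of $\Lambda$ from Section 2. Since $\mathcal M\ne\emptyset$, one of them, say $\bar\lambda$, has $\bar\lambda_0\ge1$. If $\mathcal C=\{0\}$, then Lemma 2.2 gives $c^*\le mW$, which suffices. Assume from now on that $\mathcal C\neq\{0\}$.

*Reduction to a sign change.* Put $\lambda^a(t)=\lambda^a+t\bar\lambda$. For a tuple $X$ of real symmetric matrices, define the continuous function

$$\psi(X,t)=\min_{u\in\mathcal C,\ \|u\|=1}\ \max_a\ u^T(Q+X)(\lambda^a(t))\,u .$$

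By (SO), $\psi(0,0)>0$. If $0<t\le1$ and $\psi(0,t)>0$, we divide each $\lambda^a(t)$ by its zeroth component, which is at least $t$. Lemma 2.2 then gives $c^*\le2mW/t$.

We are done if $\psi(0,1)>0$. Otherwise let $t^*\in(0,1]$ be the first zero of $\psi(0,\cdot)$, so that

$$c^*\le2mW/t^*. \tag{4.3}$$

For fixed $u$, the maximum in the definition of $\psi(0,t)$ equals

$$\max_au^TQ(\lambda^a)u+t\,u^TQ(\bar\lambda)u.$$

This is affine in $t$ and positive at $t=0$. Taking a minimizer $u$ for $t^*$, we see that $\psi(0,t)<0$ for all $t>t^*$.

Now fix any $X$. Because of this sign change, for all small $\delta>0$ there are numbers $t_\delta>0$ such that

$$\psi(\delta X,t_\delta)=0,\qquad\psi(\delta X,0)>0,\qquad t_\delta\to t^*\ \text{ as }\delta\to0 .$$

*A singular tuple.* Let $u$ attain the minimum in $\psi(\delta X,t_\delta)$, and let $I=\{i\mid\nabla g_i(x^*)^Tu=0\}$. Let $V_I$ be the subspace orthogonal to the gradients indexed by $I$. By Cramer's rule, we can fix for each $I$ an integer basis matrix $Z_I$ of $V_I$ with entries in $[-W,W]$.

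The cone $\mathcal C$ contains a neighborhood of $u$ in $V_I$. The maximum of the forms with matrices $(Q+\delta X)(\lambda^a(t_\delta))$ is nonnegative on $\mathcal C$ and zero at $u$. Hence $u$ is a local minimum of this maximum on $V_I$. Call $a$ *active* if its form vanishes at $u$. The first-order condition gives a convex combination $\hat\lambda$ of the active vectors $\lambda^a(t_\delta)$ such that

$$Z_I^T(Q+\delta X)(\hat\lambda)\,u=0 .$$

We have $\hat\lambda\ne0$, because these vectors are nonnegative and nonzero.

The active vectors lie in the kernel of the linear functional $\lambda\mapsto u^T(Q+\delta X)(\lambda)u$ on $\mathbb R^{m+1}$. This functional is nonzero because $\psi(\delta X,0)>0$. Their span therefore has dimension at most $m$. Choose a set $J$ of active indices that gives a basis of this span. Expressing $\hat\lambda$ in that basis shows that the tuple

$$\big(Z_I^T(Q+\delta X)(\lambda^a(t_\delta))Z_I\big)_{a\in J}$$

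is singular.

With $\Delta$ from Lemma 4.1, define

$$\Phi_{I,J}(X,t)=\Delta\Big(\big(Z_I^T(Q+X)(\lambda^a(t))Z_I\big)_{a\in J}\Big).$$

This is an integer polynomial in $t$ and the entries of $X$, and $\Phi_{I,J}(\delta X,t_\delta)=0$. It is not the zero polynomial. Indeed, the vectors $\lambda^a(t_\delta)$, $a\in J$, are independent and $Z_I$ has full column rank. At $t=t_\delta$ the argument of $\Delta$ therefore ranges over all real symmetric tuples as $X$ varies.

*An integer polynomial with root $t^*$.* There are finitely many pairs $(I,J)$. For each pair with $\Phi_{I,J}\not\equiv0$, let $\Phi^0_{I,J}$ be the nonzero homogeneous part of lowest degree in $X$.

For our fixed $X$, one such pair occurs along a sequence $\delta\to0$. Dividing by the lowest power of $\delta$ and passing to the limit gives $\Phi^0_{I,J}(X,t^*)=0$. Since $X$ was arbitrary, the product of the finitely many polynomials $\Phi^0_{I,J}(\cdot,t^*)$ vanishes identically. Hence so does one factor. Taking the coefficient of a suitable monomial in $X$, we find that $t^*$ is a root of a nonzero integer polynomial whose coefficients are among those of some $\Phi_{I,J}$.

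It remains to bound these coefficients. When $t$ and the entries of $X$ are complex numbers of modulus one, the entries in the argument of $\Delta$ have modulus at most

$$2n^2(m+1)(H+1)W^3\le(nH)^{3m+8}.$$

By Lemma 4.1 and Cauchy's integral formula, every coefficient of $\Phi_{I,J}$ has modulus at most $(nH)^{(3m+10)D}$. Cauchy's bound for the roots of a polynomial then gives

$$1/t^*\le1+(nH)^{(3m+10)D}.$$

Since $4mW\le(nH)^{m+3}\le(nH)^D$, it follows from (4.3) that

$$\log c^*\le(3m+11)D\log(nH)\le14mD\log(nH).$$

The remaining claims follow from $\binom nm\le(en/m)^m$ and Theorem 3.4. ⋄

## 5. Equilibrium Constraints and the Choice of the Parameter.

In the programs of Section 3 the feasible set is a point, and every multiplier component is unbounded. Neither feature is needed for the exponent of $n$ to grow linearly with $m$.

Let $k\ge2$, and let $g_1,\dots,g_k$ be the forms (3.7), constructed with $k$ in place of $m$. Recall that $s$ is the first coordinate of $x$. Consider the following program with $m=k+6$ constraints:

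$$\begin{array}{ll}\displaystyle\min_{x,t_1,t_2,\alpha,\beta}&t_1+t_2+\alpha^2+\beta^2\\[2pt]\text{subject to}&g_i(x)\le t_1,\quad i=1,\dots,k,\\&s(\alpha-2\beta)\le t_2,\quad s(\beta-2\alpha)\le t_2,\quad s\ge0,\\&\alpha\ge0,\quad\beta\ge0,\quad\alpha\beta\le0 .\end{array} \tag{5.1}$$

The last line is a single complementarity condition.

**Theorem 5.1.** *The program (5.1) satisfies the assumptions of Section 1.2 at the origin. Its constraints other than $\alpha\beta\le0$ satisfy MFCQ there, and its multiplier set is the sum of a polytope and one ray. Its height is at most $50k^4h^6$, and*

$$c^*\ge\tfrac14h^{d^k}-2 .$$

*Thus, for fixed $m\ge8$ and large $n$ and $H$, such programs can have $\log c^*=\Omega(n^{m-6}\log H)$.*

**Proof.** A direction with $t_1=t_2=s=\alpha=\beta=1$ verifies MFCQ for all constraints except the last. The height bound follows from Lemma 3.3(iii).

A Lagrange multiplier consists of convex weights on the first $k$ constraints, convex weights on the next two, zeros on the three bounds, and an arbitrary $\mu_m\ge0$ on the last constraint. The critical cone is given by $t_1=t_2=0$ and $s,\alpha,\beta\ge0$. On this cone, the largest value of the quadratic part of the Lagrangian for a given $\mu_m$ is

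$$\max_ig_i(x)+s\max\{\alpha-2\beta,\ \beta-2\alpha\}+\alpha^2+\beta^2+\mu_m\alpha\beta .$$

If $\alpha\beta>0$, this is positive for large $\mu_m$. If $\alpha\beta=0$, the second term is nonnegative, and by Lemma 3.3(i) the sum is positive unless $(x,\alpha,\beta)=0$. Quadratic growth follows from (SO).

Take $\hat x$ and $\rho$ from Lemma 3.3(ii). For $\tau>0$, let

$$x=\tau\hat x,\qquad\alpha=\beta=2\rho\tau,\qquad t_1=\rho\tau^2,\qquad t_2=-2\rho\tau^2 .$$

Only the last constraint is violated, and the penalized objective equals

$$\tau^2\big(-\rho+4\rho^2(2+c)\big).$$

This is negative whenever $c<1/(4\rho)-2$, which proves the bound on $c^*$. For the last claim, choose $h$ and $d$ as in Theorem 3.4, with $k$ constraints and $n-4$ variables. ⋄

We record three further consequences.

1. *Other penalty terms.* In Lemma 3.3 all constraints take the same value at $\hat x$. The lower bound therefore applies to every penalty term that is at most $cP(x)$ near the solution. Changing the norm or weighting the constraints cannot avoid a weight with the same order of digits.

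2. *Updating the parameter.* For the programs of Theorem 3.4, the penalized problem (1.2) is unbounded below whenever $0<c<c^*$, although zero is a Lagrange multiplier of (1.1). For fixed $m$, a rule that starts at $c=1$ and multiplies $c$ by a bounded factor needs $\Omega(n^m\log H)$ updates. On the other hand, Theorem 4.2 supplies a valid parameter from $n$, $m$, and $H$ alone.

3. *Separation bounds.* Let $g_1,\dots,g_m$ be quadratic forms with $\kappa=\min_{\|x\|=1}\max_ig_i(x)>0$. The objective $f=-\|x\|^2$ gives $c^*=1/\kappa$. By Lemma 3.3 and Theorem 4.2, the largest possible value of $\log(1/\kappa)$ at height $H$ is also $\Theta(n^m\log H)$, for fixed $m$, large $n$, and $H\ge n$. An approximate feasibility test, such as that of [4], needs this many digits in its tolerance before approximate feasibility guarantees exact feasibility.

## 6. Conclusions.

The transformation of [2] restores bounded multipliers with one extra variable, but the penalty parameter that it requires can be very large. For a fixed number $m$ of constraints, large dimension $n$, and height at most $H$ with $H\ge n$, the least valid parameter has $\Theta(n^m\log H)$ digits in the worst case. No sharper analysis of that transformation can reduce this order. With bounded multipliers, the number of digits is bounded independently of $n$.

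Some gaps remain. The two sides of (1.4) differ by a factor exponential in $m$, and by a logarithmic factor when $H$ is small compared with $n$. Our lower bounds require $n$ to be at least of order $m^2$. For a single complementarity condition, we have located the exponent only between $m-6$ and $m$.
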